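# Deletion-Stable Distribution Compression in Near-linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When an input point is withdrawn, dropping it from an independent subsample leaves an exact subsample of the remaining data. We ask how much of this property survives in summaries that are far more accurate than Monte Carlo. We define the *deletion sensitivity* of a thinning rule as the total variation distance between compressing then deleting and deleting then compressing. For any bounded kernel and any $\nu\gtrsim\sqrt{\log n}$, our algorithm COUNTDOWN compresses $n$ points to about $\sqrt n$ in $O(n\log n)$ expected time, with integration error $O(\nu/\sqrt n)$ and sensitivity $O(\log^2 n/(\nu^2\sqrt n))$. Stability is thus available at the accuracy of Compress++ with no loss of speed. The trade-off is optimal up to the factor $\log^2 n$: any rule that keeps a small fraction $p$ of its input and has better-than-Monte-Carlo error $\nu/(pn)$ must have sensitivity $\Omega(p/\nu^2)$. A second rule, REPEL, attains this bound up to a constant.

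## 1 Introduction

Distribution compression replaces a large sample by a few points that integrate functions almost as well. Subsampling $\sqrt n$ of $n$ points at random incurs error of order $n^{-1/4}$. Kernel thinning (Dwivedi and Mackey, 2021; 2022) lowers this to $\widetilde O(n^{-1/2})$ for functions in a reproducing kernel Hilbert space (RKHS), and the Compress and Compress++ procedures of Shetty, Dwivedi and Mackey (2022) do so in near-linear time. Their recursion works because coresets can be merged.

Can coresets also be taken apart? Input points are sometimes withdrawn after compression, because a stretch of a simulation proves faulty or the owner of a record asks for its removal. Compressing again is unattractive once an expensive computation has been run at every coreset point. We would rather strike the withdrawn points from the coreset and keep the rest. For independent subsampling, this is exactly as good as starting over. An accurate coreset, however, is chosen to balance the whole input, so it carries information even about points that it does not contain.

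**Problem setup** We seek a rule $S\mapsto Q(S)\subseteq S$ that runs in near-linear time, has small integration error and small maximum mean discrepancy (MMD),
$$\mathrm{MMD}_k(S,Q)=\sup_{\|f\|_k\le1}|\mathbb P_Sf-\mathbb P_Qf|,$$
and nearly commutes with deletion: $Q(S)\setminus D$ should have almost the law of $Q(S\setminus D)$.

**Our contributions** We determine the optimal trade-off between accuracy and deletion sensitivity, and we attain it up to logarithms in near-linear time. The table gives orders of magnitude for compressing $n$ points to about $\sqrt n$.

| Rule | Integration error | Deletion sensitivity | Runtime |
|---|---|---|---|
| Independent subsampling | $n^{-1/4}$ | $0$ | $n$ |
| kt-split-Compress, consecutive blocks | $\log n/\sqrt n$ | $\Omega(1)$ (Ex. 2) | $n\log n$ |
| COUNTDOWN (Thms. 1–3) | $\nu/\sqrt n$ | $\log^2n/(\nu^2\sqrt n)$ | $n\log n$ |
| REPEL (Thm. 5) | $\nu/\sqrt n$ | $1/(\nu^2\sqrt n)$ | not analyzed |
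| Any rule, $1\le\nu\ll n^{1/4}$ (Thm. 4) | $\nu/\sqrt n$ | $\Omega(1/(\nu^2\sqrt n))$ | any |

To our knowledge, no deletion guarantee was available for kernel thinning, Compress, or their successors (Carrell et al., 2025). Closest in aim are total variation stability for machine unlearning (Ullah et al., 2021) and the low-sensitivity clustering coresets of Yoshida and Ito (2022), which are built by importance sampling. The dynamic coresets of Henzinger and Kale (2020) recompute a root-to-leaf path of a merge tree after an update. In Compress, the root alone costs order $n$ kernel evaluations. Bun et al. (2020) show that data-dependent sampling can leak information even in simple stratified designs.

COUNTDOWN combines the feedback used in online thinning (Dwivedi et al., 2019) and the self-balancing walk (Alweiss et al., 2021) with two devices from differential privacy: tree-structured noise (Dwork et al., 2010; Chan et al., 2011) and the billboard argument (Hsu et al., 2014). Its growing reference sample resembles the growing batches of Friedlander and Schmidt (2012). REPEL is an Ising model, and the fact that Ising models can balance vectors under arbitrary external fields is due to Guo, Spielman and Zhang (2026). Our contribution there is the deletion bound.

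Sec. 2 gives definitions, Sec. 3 presents COUNTDOWN, and Sec. 4 establishes the optimal trade-off. Proofs are in the appendices.

**Notation** Throughout, $k$ is a positive semidefinite kernel with $k(x,x)\le1$, RKHS $\mathcal H_k$ and norm $\|\cdot\|_k$. A dataset $S$ is a finite ordered set of labels $a$, each carrying a point $x_a$. We write $\mathbb P_S$ for its empirical distribution, $\phi_a=k(x_a,\cdot)$, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $(k(x_a,x_b)/|S|)_{a,b\in S}$. The total variation distance between the laws of $X$ and $Y$ is $\mathrm{TV}(X,Y)$.

## 2 Thinning Rules and Deletion

**Definition 1 (Thinning rule and discrepancy).** A *thinning rule* maps a dataset $S$ to a random subset $Q=Q(S)$. At rate $p$, its nominal output size is $m=p|S|$ and its *discrepancy* is
$$\psi(f)=\sum_{a\in Q}f(x_a)-p\sum_{a\in S}f(x_a),\qquad \|\psi\|_k=\sup_{\|f\|_k\le1}|\psi(f)|.$$

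**Remark 1 (From discrepancy to integration error).** Run a rule with the kernel $k_+=(1+k)/2$. We have $\|1\|_{k_+}\le\sqrt2$, and $\|f-\mathbb P_Sf\|_{k_+}\le2$ whenever $\|f\|_k\le1$. For nonempty $Q$,
$$|Q|=m+\psi(1),\qquad \mathbb P_Qf-\mathbb P_Sf=\frac{\psi(f-\mathbb P_Sf)}{|Q|},\qquad \mathrm{MMD}_k(S,Q)\le\frac{2\|\psi\|_{k_+}}{|Q|}.$$
So discrepancy of order $\nu\ll m$ gives $m\pm O(\nu)$ equally weighted points with integration error $O(\nu/m)$.

**Definition 2 (Deletion sensitivity).** The *deletion sensitivity* of a rule on datasets of size at most $n$ is
$$\theta=\sup_{|S|\le n}\ \max_{b\in S}\ \mathrm{TV}\big(Q(S)\setminus\{b\},\ Q(S\setminus\{b\})\big).$$

Removing labels one at a time and using the triangle inequality gives, for every fixed $D\subseteq S$,
$$\mathrm{TV}\big(Q(S)\setminus D,\ Q(S\setminus D)\big)\le\theta|D|.\tag{1}$$
Here $D$ may depend on the data, but not on the random choices of the rule.

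**Example 1 (Independent subsampling).** Keeping each point independently with probability $p$ gives $\theta=0$ and discrepancy of order $\sqrt m$. ∎

**Example 2 (kt-split-Compress).** Let $n=T^2$ be a power of $4$, and take $n+1$ points with orthonormal $\phi_a$. Consider the rule that applies Compress to the first $n$ points, with consecutive quarters, no oversampling, and kt-split as its halving algorithm. On this input, kt-split picks one member of each consecutive pair by a fair coin. The output therefore has one independent uniform point in each of $T$ windows of length $T$.

Deleting the first point shifts the windows by one. A fresh output has exactly one point in each shifted window. The old output has this property only if no window selected its first point, which has probability $(1-1/T)^T$. Hence $\theta\ge1-1/e$.

Shuffling the input removes this particular obstruction, but we know of no upper bound for the shuffled rule. Moreover, if the output size is determined by $|S|$ and some point is kept with probability $p\le1/2$, then comparing sizes gives $\theta\ge p$. ∎

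## 3 COUNTDOWN

COUNTDOWN thins at rate $p=1/T$ over $T$ rounds. Each round draws a few random candidates and favors those that the current coreset underrepresents. Comparing every candidate with the whole input would take order $n^{3/2}$ time. Instead, with $i$ rounds left, we compare against a $1/i$ fraction of the input. Early comparisons are crude, but later rounds correct their errors. Correlated noise hides the influence of each point on the decisions made about the others.

Let $T=2^L$. For $0\le t<T$, let $\mathcal D(t)$ be the partition of $\{0,\dots,t-1\}$ into at most $L$ dyadic intervals given by the binary expansion of $t$. Write $[y]_\beta$ for $y$ clipped to $[-\beta,\beta]$.

> **Algorithm 1: COUNTDOWN**
>
> **Input:** kernel $k$, thinning factor $T=2^L$, scale $\nu\in[32\sqrt L,\,T]$, dataset $S$ of size $n\le T^2$. Set $\beta=32\sqrt L/\nu$.
>
> 1. For each $a\in S$, independently draw $\ell_a\in\{1,\dots,T\}$ with $\Pr(\ell_a\ge i)=1/i$.
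> 2. Independently make each pair $(a,t)\in S\times\{0,\dots,T-1\}$ a *candidate* with probability $2/T^2$.
> 3. Using Lem. 1 with accuracy $T^{-4}$, draw a centered Gaussian vector $\xi$, indexed by the candidates, with
> $$\mathrm{Cov}(\xi_{a,t},\xi_{b,u})=k(x_a,x_b)\frac{|\mathcal D(t)\cap\mathcal D(u)|}{L}+\mathbf 1\{(a,t)=(b,u)\}.$$
> 4. For $t=0,\dots,T-1$ and each candidate $(a,t)$, compute
> $$\sigma_{a,t}=\sum_{(b,u)\text{ accepted},\ u<t}k(x_b,x_a)-\frac{t(T-t)}{T^2}\sum_{b:\ \ell_b\ge T-t}k(x_b,x_a)+\nu\xi_{a,t},$$
> and accept $(a,t)$ with probability $\frac12\big(1-[\sigma_{a,t}/\nu^2]_\beta\big)$.
>
> **Return** the set $Q$ of labels accepted at least once.

### 3.1 Integration error, MMD and runtime guarantees for COUNTDOWN

We charge unit time for a kernel evaluation, an arithmetic operation, or a draw from a standard scalar distribution. The next two results are proved in App. B.

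**Theorem 1 (Runtime and integration error of COUNTDOWN).** *Let $m=n/T$. In expectation, COUNTDOWN uses at most $2m^2(2+\log T)+2m$ kernel evaluations and $O(T+n\log T)$ total time. For every $\|f\|_k\le1$ and $y>0$,*
$$|\psi(f)|\le10\nu\sqrt y+4y+6\quad\text{with probability at least }1-7e^{-y}-2T^{-4}.$$

**Theorem 2 (MMD guarantees for COUNTDOWN).** *COUNTDOWN satisfies*
$$\mathbb E\|\psi\|_k^2\le72\sum_j\min(\nu^2,m\lambda_j)+102.$$

**Remark 2 (Comparison with Compress++).** For $n=T^2$ and $\nu=32\sqrt L$, Rem. 1 gives integration error $O(\sqrt{\log n/n})$ in $O(n\log n)$ time. Shetty et al. (2022, Ex. 5) obtain this error in $O(n\log^2n)$ time. If $\lambda_j\le Ce^{-cj^{1/d}}$, as for a Gaussian kernel on a bounded subset of $\mathbb R^d$, then Thm. 2 gives MMD of order $\nu\log^{d/2}n/\sqrt n$.

### 3.2 Deletion guarantees for COUNTDOWN

Our main result is proved in App. C.

**Theorem 3 (Deletion sensitivity of COUNTDOWN).** *On datasets of size at most $T^2$, COUNTDOWN has*
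$$\theta\le14\,L^2\,\frac{p}{\nu^2},\qquad p=\frac1T.$$

A point matters substantially only if it is accepted or joins the reference sample early. Both events have probability of order $p$. Noise of scale $\nu$ would by itself suggest sensitivity near $p/\nu$. The second factor of $\nu$ comes from a cancellation: a point enters the scores positively when accepted and negatively as a reference, and these two contributions have nearly equal means.

**Example 3 (Many deletions at once).** Let $n=T^2$. By (1), any fixed set of at most $\nu^2\sqrt n/(1400L^2)$ points can be struck from the coreset, and the result is within $0.01$ in total variation of a fresh run. Error $O(\log^2n/\sqrt n)$ thus allows order $\sqrt n\log^2n$ deletions. Error $O(n^{-1/3})$, still polynomially better than subsampling, allows order $n^{5/6}/\log^2n$. ∎

**Remark 3 (Exact updates with $O(\log n)$ kernel evaluations).** Steps 1 and 2 determine every kernel entry that will be read, and their draws are independent across points. Suppose we store these draws and entries, and rerun Steps 3 and 4 after each update in a fixed sequence. Each output then has exactly the law of a fresh run. A deletion needs no new kernel evaluations. An insertion needs at most $4\log T+9$ in expectation: $2(1+\log T)$ as a candidate against references, as many as a reference, $4$ against other candidates, and one diagonal entry. The arithmetic of a rerun remains near-linear.

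## 4 The Optimal Trade-off

### 4.1 A lower bound for every thinning rule

The next result, proved in App. D, needs accuracy for only one nonconstant function. It therefore also applies to rules with MMD guarantees.

**Theorem 4 (Accuracy forces sensitivity).** *There is an absolute constant $c>0$ with the following property. Let $n$ be even, $p\le c$ and $1\le\nu^2\le cpn$. Let $f$ take two values that differ by $\Delta>0$. Suppose that, for every $S$ with $n/2\le|S|\le n$, a rule satisfies*
$$\tfrac12p|S|\le|Q|\le2p|S|\quad\text{and}\quad|\mathbb P_Qf-\mathbb P_Sf|\le\frac{\Delta\nu}{p|S|}$$
*with probability at least $0.9$. Then $\theta\ge cp/\nu^2$.*

### 4.2 Integration error, MMD and deletion guarantees for REPEL

Given $p\in(0,1)$ and $\nu^2\ge8$, set
$$\eta=\frac2{\nu^2},\qquad\kappa(x,y)=\frac12\sum_{j\ge1}\frac{k(x,y)^j}{j^2}.$$
REPEL draws $Q\subseteq S$ from
$$\pi_z(Q)\ \propto\ \prod_{a\in Q}z_a\prod_{\{a,b\}\subseteq Q,\ a\ne b}\big(1-\eta\kappa(x_a,x_b)\big),\tag{2}$$
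where the fields $z_a>0$ are chosen so that every label is included with probability $p$. These fields exist and are unique. Indeed, every subset has positive weight, so the log normalizing constant minus $p\sum_a\log z_a$ is strictly convex and coercive in $\log z$.

**Theorem 5 (Guarantees for REPEL).** *For every dataset, every $f\in\mathcal H_k$ and every $t\in\mathbb R$, REPEL satisfies*
$$\mathbb Ee^{t\psi(f)}\le e^{t^2\nu^2\|f\|_k^2/2}\qquad\text{and}\qquad\mathbb E\|\psi\|_k^2\le\sum_j\min(\nu^2,m\lambda_j).$$
*Its deletion sensitivity, on datasets of any size, is at most $50p/\nu^2$.*

The proof is in App. E. Striking out a point leaves a mixture of two members of the exponential family (2), and a fresh run is exactly the moment projection of that mixture onto the family. The power series defining $\kappa$ keeps the two members close.

**Remark 4 (The price of accuracy).** Fix a kernel whose RKHS contains a nonconstant function. By Thms. 4 and 5 and Rem. 1, the least sensitivity compatible with compressing $n$ points to about $m\ll n$ at integration error $\varepsilon$ is
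$$\theta\asymp\frac1{\varepsilon^2mn}\qquad\text{for}\qquad\frac1m\ll\varepsilon\ll\frac1{\sqrt m}.$$
The constants depend only on the kernel. Once $\varepsilon$ is a large multiple of $m^{-1/2}$, Ex. 1 gives $\theta=0$.

## 5 Discussion and Conclusions

Better-than-Monte-Carlo compression cannot commute exactly with deletion, but it can come within $\Theta(p/\nu^2)$, and near-linear time costs at most a further factor of $\log^2 n$. These guarantees concern the returned coreset and deletions chosen independently of it. We have not optimized constants or run experiments, and we make no runtime claim for REPEL.

Two questions remain. Can a near-linear time rule remove the $\log^2n$ factor, which here comes from the tree noise? And can the exact updates of Rem. 3 be performed with polylogarithmic arithmetic as well as polylogarithmically many kernel evaluations?

## A Additional Definitions and Notation

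The condition $32\sqrt L\le\nu\le T$ forces $T\ge128$, $L\ge7$ and $\beta\le1$. We use the inequality of Freedman (1975) in the following form. If a martingale starts at zero, has increments bounded by $c$ in absolute value, and has total conditional variance at most $V$, then its final value $X$ satisfies
$$\Pr\big(|X|>\sqrt{2Vy}+2cy/3\big)\le2e^{-y}.\tag{3}$$

### A.1 Sampling the noise

The sampler below is random-scan Gibbs sampling, analyzed like randomized coordinate descent (Leventhal and Lewis, 2010).

**Lemma 1 (Gaussian sampling in near-quadratic time).** *Let $C\succeq I$ be an $N\times N$ matrix with $C_{ii}\le2$, and let $\epsilon\le1/2$. One can sample within total variation $\epsilon$ of $\mathcal N(0,C)$ in time $O(N^2\log(N/\epsilon))$.*

**Proof** Start from $y=0$ and repeat the following $J=\lceil2N\log(N/\epsilon)\rceil$ times. Draw a uniform index $i$ and $g\sim\mathcal N(0,1)$, and add $g/\sqrt{C_{ii}}-(Cy)_i/C_{ii}$ to $y_i$. Return $Cy$. Each step costs $O(N)$.

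Put $v=C^{1/2}y$ and $u_i=C^{1/2}e_i/\sqrt{C_{ii}}$, a unit vector. A step maps $v$ to $(I-u_iu_i^\top)v+gu_i$. By induction, given the indices, the final $v$ has law $\mathcal N(0,I-PP^\top)$, where $P$ is the product of the $J$ projections. Since $\mathbb Eu_iu_i^\top\succeq I/(2N)$,
$$\mathbb E\|P\|_F^2\le N\big(1-\tfrac1{2N}\big)^J\le\epsilon.$$
For $0\le\alpha<1$, the density of $\mathcal N(0,1)$ is at least $1-\alpha$ times that of $\mathcal N(0,1-\alpha)$. Their distance is thus at most $\alpha$, a bound that also holds at $\alpha=1$. Summing over the eigenvalues of $PP^\top$ and averaging over the indices shows that $v$ is within $\epsilon$ of $\mathcal N(0,I)$. Finally, $Cy=C^{1/2}v$. □

### A.2 The ideal run

Let $H\subseteq\mathcal H_k$ be a finite-dimensional space containing every $\phi_a$. Let $\mathcal I$ consist of the dyadic subintervals of $\{0,\dots,T-1\}$ of length at most $T/2$, so that each round lies in $L$ of them. Take independent standard Gaussian vectors $G_I\in H$ and scalars $\zeta_{a,t}$. For all pairs $(a,t)$, define
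$$s=\frac\nu{\sqrt L},\qquad\bar G_t=\sum_{I\in\mathcal D(t)}G_I,\qquad\nu\xi_{a,t}=s\langle\phi_a,\bar G_t\rangle+\nu\zeta_{a,t}.$$
This noise has the covariance in Step 3, which meets the conditions of Lem. 1. We call the algorithm with this exact noise the *ideal run*. Its output is within $T^{-4}$ in total variation of the output of COUNTDOWN.

Let $A_{a,t}$ indicate that $(a,t)$ is an accepted candidate. Define the *reference weights*
$$w_{a,t}=\frac{t(T-t)}{T^2}\mathbf 1\{\ell_a\ge T-t\}\quad(0\le t<T),\qquad w_{a,T}=\frac1T.$$
Then $w_{a,0}=0$ and $\mathbb Ew_{a,t}=t/T^2$ for all $t\le T$.

**Lemma 2 (Increments of the reference weights).** *For all real $h_0,\dots,h_{T-1}$,*
$$\sum_t|w_{a,t+1}-w_{a,t}|\le\frac{2\ell_a}T\qquad\text{and}\qquad\mathbb E\Big(\sum_th_t(w_{a,t+1}-w_{a,t})\Big)^2\le\frac{10}{T^2}\sum_th_t^2.$$

**Proof** Drop the index $a$. For $0\le i<T$, the increment $w_{T-i}-w_{T-i-1}$ vanishes if $i>\ell$. Its absolute value is at most $\ell/T$ if $i=\ell$ and at most $1/T$ if $i<\ell$. This proves the first claim.

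Put $g_i=|h_{T-1-i}|$, $g_T=0$ and $\bar g_i=\frac1i\sum_{j<i}g_j$. The sum in the second claim is at most $\frac\ell T(g_\ell+\bar g_\ell)$ in absolute value. We have $\Pr(\ell=i)\le i^{-2}$ for $i<T$ and $\Pr(\ell=T)=1/T$, so its second moment is at most
$$\frac1{T^2}\Big(\sum_{i=1}^{T-1}(g_i+\bar g_i)^2+T\bar g_T^2\Big).$$
By Hardy's inequality $\sum\bar g_i^2\le4\sum g_i^2$, the first sum is at most $9\sum g_i^2$. By Cauchy–Schwarz, $T\bar g_T^2\le\sum g_i^2$. □

## B Proofs of Thms. 1 and 2: Runtime, integration error and MMD of COUNTDOWN

### B.1 Runtime

The number $N$ of candidates is binomial with mean $2m$. Their kernel matrix therefore has $\mathbb EN(N+1)/2\le2m^2+2m$ distinct entries in expectation. The expected number of candidate–reference pairs is
$$\sum_{t<T}\frac{2n}{T^2}\cdot\frac n{T-t}\le2m^2(1+\log T).$$
Sorting labels by $\ell_a$ takes $O(n+T)$ time. Generating candidates by geometric skips takes $O(N+1)$ time. Since $N\le T^3$, Step 3 takes $O(N^2\log T)$ time. The claimed runtime follows from $m^2\le n$.

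### B.2 Linearizing the dynamics

We work with the ideal run. Define
$$r_t=\sum_a\Big(\sum_{u<t}A_{a,u}-\frac t{T^2}\Big)\phi_a,\qquad W_t=\sum_a\Big(\frac t{T^2}-w_{a,t}\Big)\phi_a,\qquad B=\frac1{\nu^2T^2}\sum_a\phi_a\otimes\phi_a.$$
Then $W_0=W_T=0$, $0\preceq B\preceq I$, and
$$\sigma_{a,t}=\langle\phi_a,r_t+W_t+s\bar G_t\rangle+\nu\zeta_{a,t}.$$
We use this formula to define scores for non-candidates too.

Condition on all of $\ell,G,\zeta$ and on the acceptances before round $t$. The $A_{a,t}$ are then independent Bernoulli variables with means
$$\pi_{a,t}=\frac{1-[\sigma_{a,t}/\nu^2]_\beta}{T^2}\le\frac2{T^2}.$$
Put $U_t=\sum_a(A_{a,t}-\pi_{a,t})\phi_a$ and $Z_t=\frac1{\nu T^2}\sum_a\zeta_{a,t}\phi_a$. Define $\tilde r_0=0$ and
$$\tilde r_{t+1}=(I-B)\tilde r_t+U_t-B(W_t+s\bar G_t)-Z_t.\tag{4}$$
The sequence $r_t$ obeys the same recursion in every round in which no score is clipped.

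### B.3 Concentration of the linear process

Set $\bar G_T=0$. Fix $t\le T$ and $f\in H$ with $\|f\|_k\le1$. For $u<t$, let $f_u=(I-B)^{t-1-u}f$ and $h_{a,u}=\langle f_u,\phi_a\rangle\in[-1,1]$. Since $\sum_{i\ge0}\alpha(1-\alpha)^{2i}\le1$ for $\alpha\in[0,1]$,
$$\mathcal E:=\frac1{T^2}\sum_{u<t}\sum_ah_{a,u}^2=\nu^2\sum_{u<t}\langle f_u,Bf_u\rangle\le\nu^2.\tag{5}$$
Unrolling (4) and summing the $W$ terms by parts gives
$$\langle f,\tilde r_t+W_t+s\bar G_t\rangle=X_1+X_2+X_3,$$
where
$$X_1=\sum_{u<t}\langle f_u,U_u\rangle,\qquad X_2=\sum_{u<t}\langle f_u,W_{u+1}-W_u\rangle,$$
$$X_3=s\Big(\langle f,\bar G_t\rangle-\sum_{u<t}\langle Bf_u,\bar G_u\rangle\Big)-\sum_{u<t}\langle f_u,Z_u\rangle.$$

*Acceptance noise.* Revealing the $A_{a,u}$ one at a time, in order of rounds, makes $X_1$ a martingale. Its increments are bounded by $1$, and its total conditional variance is at most $2\mathcal E$.

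*Reference noise.* $X_2$ is a sum over $a$ of independent centered variables. By Lem. 2, each is bounded by $3$, and their variances sum to at most $10\mathcal E$.

*Gaussian noise.* In an eigenbasis of $B$, the coordinate processes of $\bar G$ are independent, and each coordinate of $s\bar G_u$ has standard deviation at most $\nu$. For an eigenvalue $\alpha$, the coefficients $\alpha(1-\alpha)^{t-1-u}$ are nonnegative and sum to at most $\min(1,T\alpha)$. Hence the first part of $X_3$ has variance at most $4\nu^2$. The second part is independent of it and has variance $\mathcal E/(\nu^2T^2)\le\mathcal E$. So $X_3$ is a centered Gaussian with variance at most $5\nu^2$. Adding the independent term $\nu\zeta_{a,t}$ raises this bound to $6\nu^2$.

By (3), (5), the Gaussian tail bound and a union bound,
$$\Pr\big(|X_1+X_2+X_3|>10\nu\sqrt y+3y\big)\le6e^{-y},\tag{6}$$
and the same holds with $\nu\zeta_{a,t}$ added.

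### B.4 Removing clipping and repetitions

Apply (6) with $f=\phi_a$ and $y=\log(6T^7)\le6L\le\nu^2$ to each of the at most $T^3$ pairs $(a,t)$. With probability at least $1-T^{-4}$, every pair satisfies
$$|\langle\phi_a,\tilde r_t+W_t+s\bar G_t\rangle+\nu\zeta_{a,t}|\le13\nu\sqrt{6L}\le\beta\nu^2.$$
On this event, induction on $t$ shows that no score is clipped and that $r_t=\tilde r_t$ for all $t\le T$.

Let $N_a$ count the rounds in which $a$ is a candidate, and let $R=\sum_a(N_a-1)_+$. Viewing $\psi$ as an element of $H$, we have $\|\psi-r_T\|_k\le R$. Also,
$$\mathbb Ee^{(N_a-1)_+}\le1+\sum_{j\ge2}\frac{e^{j-1}(2/T)^j}{j!}\le1+\frac6{T^2}.$$
Thus $\mathbb Ee^R\le e^6$, which gives $\Pr(R>6+y)\le e^{-y}$ and $\mathbb ER^2\le50$.

For Thm. 1, project $f$ onto $H$ and apply (6) at $t=T$. Then add the bound on $R$, the clipping probability $T^{-4}$, and the sampling error $T^{-4}$.

For Thm. 2, take $t=T$ and let $f$ be a unit eigenvector of $B$ with eigenvalue $\alpha=m\lambda_j/(\nu^2T)$. Put $\mu_j=\min(\nu^2,m\lambda_j)$. By (5), $\mathcal E\le\nu^2\min(1,T\alpha)=\mu_j$. Since $\bar G_T=0$, the first part of $X_3$ has variance at most $\nu^2\min(1,T\alpha)^2\le\mu_j$. Therefore
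$$\mathbb E\langle f,\tilde r_T\rangle^2\le(\sqrt2+\sqrt{10}+\sqrt2)^2\mu_j\le36\mu_j.$$
Summing over $j$, the event without clipping contributes at most $72\sum_j\mu_j+100$ to $\mathbb E\|\psi\|_k^2$. Since $\|\psi\|_k^2\le n^2\le T^4$ always, clipping and sampling error each add at most $1$. □

## C Proof of Thm. 3: Deletion sensitivity of COUNTDOWN

We first express all interaction between points through noisy messages. We then compute a likelihood ratio and bound its first- and second-order terms. Fix $b\in S$ and compare the ideal runs on $S$ and $S\setminus\{b\}$, using the same space $H$ for both.

### C.1 Reducing the interaction to messages

For $I\in\mathcal I$, define
$$c_{a,I}=\sum_{t\in I}\big(A_{a,t}-w_{a,t+1}+w_{a,t}\big),\qquad Y_I=\sum_ac_{a,I}\phi_a+sG_I.$$
Then $\sigma_{a,t}=\langle\phi_a,\sum_{I\in\mathcal D(t)}Y_I\rangle+\nu\zeta_{a,t}$. Regard $Y_I$ as generated just after the last round of $I$, and average over $\zeta$ and the candidate indicators. Given the past, the $A_{a,t}$ are now independent Bernoulli variables with means $q_{a,t}(Y)$. The function $q_{a,t}$ depends only on $x_a$ and earlier messages, is the same in both runs, and satisfies
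$$|q_{a,t}(Y)-T^{-2}|\le\beta T^{-2}.\tag{7}$$

Write $\Pi_a(A_a;Y)=\prod_tq_{a,t}(Y)^{A_{a,t}}(1-q_{a,t}(Y))^{1-A_{a,t}}$, and let $\gamma_s$ be the $\mathcal N(0,s^2I)$ density on $H$. By the chain rule in time order, $(\ell,A,Y)$ has density
$$\prod_a\Pr(\ell_a)\,\Pi_a(A_a;Y)\ \prod_{I\in\mathcal I}\gamma_s\Big(Y_I-\sum_ac_{a,I}\phi_a\Big).\tag{8}$$

### C.2 The likelihood ratio

The record $\Omega=(Y,(\ell_a,A_a)_{a\ne b})$ determines $Q\setminus\{b\}$. Let $\mathbb E_0$ denote expectation under the run without $b$. Under that run, the variables
$$g_I=\frac1s\Big\langle\phi_b,\ Y_I-\sum_{a\ne b}c_{a,I}\phi_a\Big\rangle=\langle\phi_b,G_I\rangle$$
are independent $\mathcal N(0,k_0)$, where $k_0=k(x_b,x_b)\le1$. Summing (8) over $(\ell_b,A_b)$ shows that the likelihood ratio of $\Omega$ between the two runs is
$$\rho=\sum_{\ell_b,A_b}\Pr(\ell_b)\,\Pi_b(A_b;Y)\exp\Big(\frac{\langle c,g\rangle}s-\frac{k_0\|c\|^2}{2s^2}\Big).$$
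Here $c=(c_{b,I})_{I\in\mathcal I}$ is a function of $(\ell_b,A_b)$ alone. For each $Y$, the weights $\Pr(\ell_b)\Pi_b(A_b;Y)$ sum to one.

Write the exponential as $1+\langle c,g\rangle/s+\mathrm{Rem}(c,g)$. Fix $c$, let $\tau^2=k_0\|c\|^2/s^2$, and let $\gamma$ be the standard normal density on $\mathbb R$. Taylor's formula in $L^1(\mathbb R)$ and $\|\gamma''\|_1=4\gamma(1)<1$ give
$$\mathbb E_0|\mathrm{Rem}(c,g)|=\|\gamma(\cdot-\tau)-\gamma+\tau\gamma'\|_1\le\frac{\tau^2}2\le\frac{\|c\|^2}{2s^2}.\tag{9}$$

### C.3 The first-order term

Each increment of $w_b$ has mean $T^{-2}$. The first-order contribution to $\rho-1$ is therefore
$$\frac1s\sum_t\big(q_{b,t}(Y)-T^{-2}\big)\sum_{I\ni t}g_I.$$
The bound (7) holds for every $Y$, and $\mathbb E_0|\sum_{I\ni t}g_I|\le\sqrt L$. So the expected absolute value of this contribution is at most
$$\frac{\beta\sqrt L}{sT}=\frac{32L^{3/2}}{\nu^2T}.$$

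### C.4 The remainder

Let $|A_b|=\sum_tA_{b,t}$. By (7), $\Pi_b(A_b;Y)\le(2/T^2)^{|A_b|}$, a bound that does not depend on $Y$. The intervals of each of the $L$ lengths partition the rounds, so Lem. 2 gives
$$\|c\|^2\le L\Big(|A_b|+\frac{2\ell_b}T\Big)^2\le2L\Big(|A_b|^2+\frac{4\ell_b^2}{T^2}\Big).$$
Moreover, $\mathbb E\ell_b^2=\sum_{i\le T}(2i-1)/i\le2T$, and at most $T^j/j!$ patterns have $|A_b|=j$. By (9), the remainder contributes at most
$$\frac L{s^2}\sum_{j\ge0}\frac{(2/T)^j}{j!}\Big(j^2+\frac8T\Big)=\frac{L^2}{\nu^2}\,e^{2/T}\Big(\frac{10}T+\frac4{T^2}\Big)\le\frac{11L^2}{\nu^2T}$$
to $\mathbb E_0|\rho-1|$.

The two laws of $\Omega$ are at distance $\frac12\mathbb E_0|\rho-1|$. Adding the sampling error of each run, and using $L\ge7$ and $\nu\le T$, we obtain
$$\theta\le\frac{16L^{3/2}+5.5L^2}{\nu^2T}+\frac2{T^4}\le\frac{14L^2}{\nu^2T}.\qquad\square$$

## D Proof of Thm. 4: Accuracy forces sensitivity

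Take $c=10^{-7}$. After shifting and rescaling $f$, assume that $\Delta=1$ and the two values are $\pm\frac12$. Let $S$ contain $n/2$ points with each value, and write $F(V)=\sum_{a\in V}f(x_a)$. Independently of the rule, put each label in $D$ independently with probability
$$r=\frac{10^4\nu^2}{pn}\le10^{-3}.$$

*A fresh coreset is balanced.* By Markov's inequality, $|S\setminus D|\ge n/2$ with probability at least $0.99$. The variable $F(S\setminus D)$ is centered with variance at most $rn/4$, so $|F(S\setminus D)|\le5\sqrt{rn}$ with probability at least $0.99$. When both events occur and the rule succeeds on $S\setminus D$,
$$|F(Q(S\setminus D))|\le2\nu+2p\,|F(S\setminus D)|\le2\nu+10^3\nu\sqrt p\le3\nu.$$
Hence $\Pr(|F(Q(S\setminus D))|\le3\nu)\ge0.88$.

*A coreset with points struck out is not.* With probability at least $0.9$, $|Q(S)|\ge pn/2$. Condition on such a coreset. Then $F(Q(S)\setminus D)$ is a sum of independent terms, each within $\frac12$ of its mean, with total variance
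$$V=\tfrac14r(1-r)|Q(S)|\ge10^4\nu^2/9.$$
By the Berry–Esseen theorem, whose constant is less than $1$, its distribution function is within $1/(2\sqrt V)$ of that of a normal variable with variance $V$. It therefore lies in $[-3\nu,3\nu]$ with conditional probability at most $6\nu/\sqrt{2\pi V}+1/\sqrt V\le0.11$. Hence $\Pr(|F(Q(S)\setminus D)|\le3\nu)\le0.21$.

Averaging (1) over $D$ now gives $\theta rn\ge0.88-0.21>\frac12$. Thus $\theta\ge p/(2\cdot10^4\nu^2)$. □

## E Proof of Thm. 5: Guarantees for REPEL

### E.1 A covariance bound under arbitrary fields

We claim no novelty for the next lemma. Its first bound is a version, for subsets, of the sub-Gaussianity established by Guo et al. (2026), and its second follows from Chen et al. (2025). We include a direct proof by the Bochner method of Boudou et al. (2006) and Kondratiev et al. (2013).

**Lemma 3 (Variance of linear statistics).** *Let $M\succ0$ have $M_{aa}=1$ and $M_{ab}<1$ for $a\ne b$. For any $z>0$, let $Q$ have law*
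$$\pi(Q)\propto\prod_{a\in Q}z_a\prod_{\{a,b\}\subseteq Q,\ a\ne b}(1-M_{ab}).$$
*Then every $X=\sum_{a\in Q}h_a$ satisfies*
$$\operatorname{Var}X\le h^\top M^{-1}h\qquad\text{and}\qquad\operatorname{Var}X\le\sum_ah_a^2\Pr(a\in Q).$$

**Proof** Let $\omega_a(Q)=z_a\prod_{b\in Q}(1-M_{ab})$. This vanishes if $a\in Q$ and otherwise equals $\pi(Q\cup a)/\pi(Q)$, so $\mathbb E\omega_a=\Pr(a\in Q)$. Put $\nabla_aF(Q)=F(Q\cup a)-F(Q)$ and
$$\mathcal GF(Q)=\sum_a\omega_a(Q)\nabla_aF(Q)+\sum_{a\in Q}\big(F(Q\setminus a)-F(Q)\big).$$
This generator is irreducible and reversible with respect to $\pi$, with
$$-\mathbb E[F'\,\mathcal GF]=\mathbb E\sum_a\omega_a\nabla_aF'\,\nabla_aF.\tag{10}$$

For $a\notin Q$ and every $b$, we have $\omega_b(Q\cup a)=(1-M_{ab})\omega_b(Q)$. Consequently, at such $Q$,
$$\nabla_a\mathcal GF=\mathcal G^a\nabla_aF-\nabla_aF-\sum_bM_{ab}\,\omega_b\nabla_bF,$$
where $\mathcal G^a$ is the generator of the same form on subsets of $S\setminus a$ with birth rates $\omega_b(Q\cup a)$. This generator is reversible for the weights $\pi(Q)\omega_a(Q)=\pi(Q\cup a)$, so its quadratic form under those weights is nonpositive. Taking $F'=\mathcal GF$ in (10) and writing $v_a=\omega_a\nabla_aF$ yields
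$$\mathbb E(\mathcal GF)^2\ge\mathbb E\sum_a\omega_a(\nabla_aF)^2+\mathbb E\,v^\top Mv.\tag{11}$$

Choose $F$ with $-\mathcal GF=X-\mathbb EX$. By (10), $\operatorname{Var}X=\mathbb E\,h^\top v$. Each term on the right of (11) is at most $\operatorname{Var}X$. Two applications of Cauchy–Schwarz now give
$$(\operatorname{Var}X)^2\le h^\top M^{-1}h\cdot\operatorname{Var}X,\qquad(\operatorname{Var}X)^2\le\sum_ah_a^2\,\mathbb E\omega_a\cdot\operatorname{Var}X.\qquad\square$$

### E.2 Integration error and MMD

We have $|\kappa|\le\pi^2/12<1$ and $\eta\le\frac14$. The matrix $M$ with unit diagonal and off-diagonal entries $\eta\kappa(x_a,x_b)$ therefore meets the conditions of Lem. 3, and it dominates $\eta$ times the kernel matrix of $\kappa$. For $g\in\mathcal H_\kappa$, the vector $h=(g(x_a))_a$ thus satisfies $hh^\top\preceq\|g\|_\kappa^2M/\eta$. Lem. 3 gives
$$\operatorname{Var}_{\pi_z}\Big(\sum_{a\in Q}g(x_a)\Big)\le\frac{\|g\|_\kappa^2}\eta\qquad\text{for every }z>0.\tag{12}$$

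Since $\kappa-k/2$ is positive semidefinite, $\|f\|_\kappa^2\le2\|f\|_k^2$. The function $t\mapsto\log\mathbb Ee^{t\psi(f)}$ and its derivative vanish at $0$. Its second derivative is a variance under the fields $z_ae^{tf(x_a)}$, so by (12) it is at most $\nu^2\|f\|_k^2$. This proves the sub-Gaussian bound.

If $f$ is a unit eigenfunction of $\frac1{|S|}\sum_a\phi_a\otimes\phi_a$ with eigenvalue $\lambda_j$, the second bound of Lem. 3 also gives $\mathbb E\psi(f)^2\le m\lambda_j$. Summing the smaller of the two variance bounds over $j$ proves the MMD bound.

### E.3 Deletion sensitivity

*Conditioning on one point is a small tilt.* For $l\ge2$,
$$\sum_{i=1}^{l-1}\frac1{i^2(l-i)^2}=\frac1{l^2}\sum_{i=1}^{l-1}\Big(\frac1i+\frac1{l-i}\Big)^2\le\frac8{l^2}.$$
Hence $4\kappa-\kappa^2$ is positive semidefinite, and
$$\|gg'\|_\kappa\le2\|gg'\|_{\kappa^2}\le2\|g\|_\kappa\|g'\|_\kappa\qquad\text{for all }g,g'\in\mathcal H_\kappa.$$
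Fix $b\in S$. Expanding the logarithm shows that $h=\log(1-\eta\kappa(x_b,\cdot))$ satisfies
$$\|h\|_\kappa\le\sum_{j\ge1}\eta^j2^{j-1}\le2\eta.$$

Let $z$ be the fields of REPEL on $S$. For $t\in\mathbb R$, let $P_t$ be the law (2) on $S\setminus\{b\}$ with fields $z_ae^{th(x_a)}$, and let $\Gamma(t)$ be its log normalizing constant. Put $X=\sum_{a\in Q}h(x_a)$. By (12),
$$0\le\Gamma''(t)=\operatorname{Var}_{P_t}X\le v:=4\eta\le1\qquad\text{for all }t.\tag{13}$$
Conditioning on whether $b\in Q$ shows that $Q(S)\setminus\{b\}$ has law $\mu=(1-p)P_0+pP_1$.

*The mixture is close to $P_p$.* The density $R_t=dP_t/dP_p$ satisfies
$$R_t''=\big((X-\Gamma'(t))^2-\Gamma''(t)\big)R_t.$$
For $t\in[0,1]$ and $u=2t-p$, (13) gives
$$R_t^2\,dP_p=e^{\Gamma(u)-2\Gamma(t)+\Gamma(p)}dP_u\le e\,dP_u,\qquad|\Gamma'(u)-\Gamma'(t)|\le v\le\sqrt v.$$
It also shows that $X-\Gamma'(u)$ is sub-Gaussian with variance proxy $v$ under $P_u$, so its $L^4(P_u)$ norm is at most $2\sqrt v$. Therefore
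$$\|R_t''\|_{L^2(P_p)}\le\sqrt e\,(9v+v)\le17v.$$
Expand $R_0$ and $R_1$ about $R_p=1$. In the mixture, the first-order terms cancel because $(1-p)(-p)+p(1-p)=0$. This leaves
$$\Big\|\frac{d\mu}{dP_p}-1\Big\|_{L^2(P_p)}\le\frac{(1-p)p^2+p(1-p)^2}2\cdot17v\le8.5\,pv.$$

*A fresh run is at least as close in relative entropy.* Let $P^\star$ be the law of REPEL on $S\setminus\{b\}$. The function $\log(dP^\star/dP_p)$ is affine in the inclusion indicators, and these have mean $p$ under both $\mu$ and $P^\star$. Hence
$$\mathrm{KL}(\mu\|P_p)=\mathrm{KL}(\mu\|P^\star)+\mathrm{KL}(P^\star\|P_p)\ge\mathrm{KL}(\mu\|P^\star).$$
Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and $v=8/\nu^2$ finally give
$$\mathrm{TV}(\mu,P^\star)\le\frac{8.5\,pv}{\sqrt2}\le\frac{50p}{\nu^2}.\qquad\square$$
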